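# The Number of Plane Waves Needed for Unbiased Random Features on Noncompact Symmetric Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random Fourier features on a symmetric space of noncompact type are built from horospherical plane waves, and their variance is known to be unbounded. We determine how much of this can be repaired. We consider all unbiased positive semidefinite approximations made of plane waves with real frequencies, allowing dependent sampling and arbitrary linear mixing. Fix the space, a stationary kernel with a spectral density, and a target standard deviation. On any compact union of unit balls $U$, the number of waves needed is, up to a constant factor, the boundary integral $S(U)$ of the maximum of the Poisson kernel over $U$. Importance sampling attains this number. In rank $r$ it lies between constant multiples of $\operatorname{vol}U/\log^{r-1}(2+\operatorname{vol}U)$ and $\operatorname{vol}U$, and both ends are attained. On any $n$ points at mutual distance at least one, $n/\operatorname{polylog}n$ waves are necessary.

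## 1 Introduction

Random Fourier features [14] are a standard tool for sampling and conditioning stationary Gaussian processes. In Euclidean space, $L$ features estimate every value of a unit-variance kernel with variance at most $1/L$. The number of features needed for a given pointwise accuracy therefore does not depend on the inputs.

Azangulov [3] extended this technique to noncompact symmetric spaces, such as hyperbolic space and the space of positive definite matrices. Similar features on hyperbolic space appear in [20]. Theorem 19 of [3] bounds the standard deviation on a compact set $U$ by $C_U/\sqrt L$, and Remark 20 shows that $C_U$ is unbounded. The journal version [4, Th. 8] reaches the same conclusion. The recent graph-based features of [13] also treat noncompact spaces one bounded region at a time.

The negative result in [3, 4] concerns one estimator. It leaves open whether another sampling distribution, a randomized quadrature rule or correlated weights would do better. In this work we answer this question for every shape of $U$ and in every rank.

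**Notation.** As in [3], $G$ is a connected noncompact semisimple Lie group with finite center and $H$ is a maximal compact subgroup. We put $X=G/H$ and $o=eH$. The Iwasawa decomposition is written $g=n\,e^{A(g)}h$ with $A(g)\in\mathfrak a$. The rank is $r=\dim\mathfrak a$, the set of positive roots is $\Sigma^+$, and $\rho$ is their half-sum with multiplicities. Positive constants $c,C$ may change from line to line. They depend only on $X$ unless stated otherwise.

### 1.1 Plane Wave Features

Let $H_0$ be the centralizer of $\mathfrak a$ in $H$. The *boundary* of $X$ is $B=H/H_0$, with base point $b_0=eH_0$ and invariant probability measure $\mathrm db$. Put $A(gH,hH_0)=A(h^{-1}g)$. For $\lambda\in\mathfrak a^*$ and $b\in B$, the *plane wave* and the *Poisson kernel* are

$$e_{\lambda,b}(x)=e^{(i\lambda+\rho)A(x,b)},\qquad P(x,b)=|e_{\lambda,b}(x)|^2. \tag{1}$$

Throughout, $k$ is a kernel of the form

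$$k(x,y)=\int_{\mathfrak a^*}\int_B e_{\lambda,b}(x)\overline{e_{\lambda,b}(y)}\,\mathrm db\,\mathrm d\mu_k(\lambda), \tag{2}$$

where $\mu_k$ is a probability measure with a density. After normalization to $k(x,x)=1$, this covers all kernels of [3, Th. 17], including the heat and Matérn kernels.

**Definition 1.** *An $L$-wave approximation is a random kernel*

$$k_L(x,y)=\sum_{j,l=1}^L W_{jl}\,e_{\lambda_j,b_j}(x)\overline{e_{\lambda_l,b_l}(y)}, \tag{3}$$

*where $\lambda_j\in\mathfrak a^*$, $b_j\in B$ and the positive semidefinite matrix $\mathbf W$ have an arbitrary joint distribution. It is* unbiased *if $\mathbb E\,k_L=k$ on $X\times X$.*

Thus each feature may be any linear combination of the $L$ waves, and the distribution may be tailored to $k$ and $U$. The real part of (3) is a $2L$-wave approximation, so real features are included. The estimator of [3] takes $\mathbf W=\mathbf I/L$ and independent $(\lambda_j,b_j)\sim\mu_k\otimes\mathrm db$. We call it *uniform sampling*.

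### 1.2 Goals and Structure of the Work

By a *domain* we mean a nonempty compact set that is a union of closed unit balls. It need not be connected.

**Question 2.** *How many waves does an unbiased approximation need on a given domain?*

**Question 3.** *How large a region can $L$ waves serve, if we may choose its shape?*

**Question 4.** *Can many fewer than $n$ waves serve $n$ well-separated data points?*

The answer to the first question is given by the quantity

$$S(U)=\int_B\max_{x\in U}P(x,b)\,\mathrm db. \tag{4}$$

For $0<\varepsilon\le1$, let $L(U,\varepsilon)$ be the least $L$ for which some unbiased $L$-wave approximation has standard deviation at most $\varepsilon$ on $U\times U$. Theorems 9 and 10 show that for every domain

$$c\,S(U)\le L(U,\varepsilon)\le\lceil S(U)/\varepsilon^2\rceil, \tag{5}$$

where $c$ depends only on $X$ and $k$. We do not determine the optimal dependence on $\varepsilon$.

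The answer to the second question is a volume of order $L\log^{r-1}L$ (Corollary 16). For unbiased approximations, the answer to the third is negative up to a power of $\log n$, for every placement of the points (Theorem 17). So on these spaces unbiased plane wave features never have the input-independent cost of their Euclidean counterparts. The lower bounds do not apply to features of other kinds.

Several ingredients have precedents. The integral (4) is the Shtarkov sum [15] of the family $P(x,\cdot)$. The upper bound is an instance of sensitivity sampling [11], related to leverage score sampling of features [2, 5]. The maximal inequality in Section 2.3 follows the approach of Sjögren [17]. The volume inequality in Theorem 15 has relatives in weak-type estimates for Poisson integrals [16], in the rank-one endpoint Kunze–Stein estimate [10], and in estimates for dyadic rectangles [19]. The main contributions here are the lower bound in (5) and the sharp comparison of $S(U)$ with the volume in every rank.

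Section 2 collects the harmonic analysis we need. Section 3 answers the three questions. Section 4 specializes the answers to positive definite matrices.

## 2 Symmetric Spaces

The statements labeled Result are known. Unless indicated otherwise, they can be found in Helgason's books [6, 7].

### 2.1 The Boundary and the Poisson Kernel

**Result 5.**

- *The group $G$ acts on $B$, and $P(go,b)\,\mathrm db$ is the image of $\mathrm db$ under $g$. Moreover $A(gx,gb)=A(x,b)+A(go,gb)$, so that*
$$e_{\lambda,b}(gy)=e_{\lambda,b}(go)\,e_{\lambda,g^{-1}b}(y). \tag{6}$$
- *The map $x\mapsto A(x,b)$ is $1$-Lipschitz. Hence*
$$P(y,b)\le e^{2|\rho|\operatorname{dist}(x,y)}P(x,b). \tag{7}$$
- *Plane waves are eigenfunctions of convolution with any bounded, compactly supported, $H$-bi-invariant function. The eigenvalue is given by its spherical transform. It is entire in $\lambda$, and it decays rapidly on $\mathfrak a^*$ if the function is smooth.*
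- *A compactly supported distribution that annihilates all plane waves is zero.*
- *In polar coordinates $x=he^Zo$, with $Z$ in the closed positive chamber $\overline{\mathfrak a_+}$, the volume element is proportional to $\prod_{\alpha\in\Sigma^+}\sinh^{m_\alpha}\alpha(Z)\,\mathrm dZ\,\mathrm dh$.*
- *The kernel $\Xi(x,y)=\int_B\sqrt{P(x,b)P(y,b)}\,\mathrm db$ is the spherical function with $\lambda=0$. For $Z\in\overline{\mathfrak a_+}$ it satisfies (see [1])*
$$\Xi(o,e^Zo)\le C(1+|Z|)^{|\Sigma^+|}e^{-\rho(Z)},\qquad\text{and hence}\qquad \Xi(x,y)\le Ce^{-c\operatorname{dist}(x,y)}. \tag{8}$$

By (7), replacing a compact set by its closed unit neighborhood increases $S$ by a factor of at most $e^{2|\rho|}$.

### 2.2 Nilpotent Coordinates

Let $\bar N$ be the nilpotent subgroup corresponding to the negative roots, and let $m=\dim\bar N=\dim B$. Then $\dim X=r+m$.

**Result 6.**

- *The map $u\mapsto ub_0$ identifies $\bar N$ with an open subset of $B$ of full measure. For a suitably normalized Haar measure, $\mathrm db=p(u)\,\mathrm du$ with $p(u)=e^{2\rho A(u^{-1})}$.*
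- *The function $p^\beta$ is integrable on $\bar N$ for every $\beta>1/2$.*
- *Every $x\in X$ is uniquely $g_xo$ with $g_x=u_xe^{Z_x}$, $u_x\in\bar N$, $Z_x\in\mathfrak a$. The map $x\mapsto Z_x$ is $1$-Lipschitz, and the volume element is proportional to $e^{2\rho(Z)}\,\mathrm du\,\mathrm dZ$.*

We need an algebraic formula for $p$. Give $\bigwedge^m\mathfrak g$ the inner product induced by the Cartan involution. Let $\xi$ be a unit vector in the line $\bigwedge^m\mathfrak n$. It is fixed by $N$ and has the highest weight $2\rho$.

Write $u\in\bar N$ as $u=he^Yn$, so that $Y=-A(u^{-1})$ and $ub_0=hb_0$. Then $u\xi=e^{2\rho(Y)}h\xi$. Also $\langle u\xi,\xi\rangle=1$, because $u\xi-\xi$ is a sum of vectors of lower weight. Therefore

$$p(u)=\|u\xi\|^{-1}=\langle h\xi,\xi\rangle\le1. \tag{9}$$

In particular, $p^2$ extends continuously to $B$ as a polynomial of degree $2m$ in the entries of $\operatorname{Ad}h$. The same computation gives $P(go,hb_0)=\|g^{-1}h\xi\|^{-1}$, whence

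$$\max_{b\in B}P(e^Zo,b)=e^{2\rho(Z)}\qquad\text{for }Z\in\overline{\mathfrak a_+}. \tag{10}$$

The element $g_x$ acts on $\bar N\subset B$ by $g_x\cdot u=u_xe^{Z_x}ue^{-Z_x}$. This map has Jacobian $1/\delta_x$, where $\delta_x=e^{2\rho(Z_x)}$. Define

$$p_x(u)=\delta_x\,p(g_x^{-1}\cdot u),\qquad v_x(u)=\delta_x^{1/2}\,p(g_x^{-1}\cdot u)^{3/4}. \tag{11}$$

Then $P(x,b)\,\mathrm db=p_x(u)\,\mathrm du$, so $S(U)=\int_{\bar N}\max_{x\in U}p_x\,\mathrm du$. The function $v_x$ is an integrable minorant of $p_x^{1/2}$. By (7) and Result 6, each of $\delta_x$, $p_x(u)$ and $v_x(u)$ changes by a bounded factor when $x$ moves a bounded distance.

### 2.3 A Maximal Inequality

We use the logarithmic bound for the shifted maximal function, see [18, Ch. II, §5.10] and [12].

**Result 7.** *Let $1<q<\infty$ and let $I\subset[-T,T]$ be a dyadic interval. The operator*
$$f\mapsto\sup_{j\in\mathbb Z}\frac1{|I|}\int_I|f(\cdot+2^jt)|\,\mathrm dt$$
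*has norm at most $C_q\log(2+T/|I|)$ on $L^q(\mathbb R)$.*

Let $\Lambda\subset\mathfrak a$ be the lattice on which all roots take values in $(\log2)\mathbb Z$. Define

$$\mathcal M_\pm f(u)=\sup_{Z\in\Lambda}\int_{\bar N}|f(u\,e^Zwe^{-Z})|\;p(w^{\pm1})^{3/4}\,\mathrm dw. \tag{12}$$

**Lemma 8.** *The operators $\mathcal M_\pm$ are bounded on $L^q(\bar N)$ for $1<q<\infty$.*

*Proof.* Choose a basis $Y_1,\dots,Y_m$ of the Lie algebra of $\bar N$ consisting of root vectors ordered by height. The coordinates $w(\boldsymbol t)=e^{t_1Y_1}\cdots e^{t_mY_m}$ carry Lebesgue measure to a Haar measure. Conjugation by $e^Z$, $Z\in\Lambda$, multiplies each $t_i$ by an integer power of $2$.

Let $Q=I_1\times\dots\times I_m\subset[-T,T]^m$ be a dyadic cube of side $\eta$. Replace the weight in (12) by the normalized indicator of $Q$. The resulting operator is dominated pointwise by a composition of $m$ operators from Result 7, the $i$th acting along the cosets of $e^{\mathbb RY_i}$. By Fubini's theorem its norm is at most $C_q\log^m(2+T/\eta)$.

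By (9), $p(w(\boldsymbol t)^{\pm1})^{-2}$ is a polynomial in $\boldsymbol t$ that is at least $1$. Its logarithmic gradient is therefore at most $C(2+|\boldsymbol t|)^{C}$. Partition $\mathbb R^m$ into dyadic cubes whose side near $\boldsymbol t$ is comparable to $(2+|\boldsymbol t|)^{-C}$. The weight varies by a bounded factor on each cube. Summing over the cubes gives

$$\|\mathcal M_\pm\|_{q\to q}\le C_q\int_{\mathbb R^m}p(w(\boldsymbol t)^{\pm1})^{3/4}\log^m(2+|\boldsymbol t|)\,\mathrm d\boldsymbol t. \tag{13}$$

It remains to see that this is finite. By (7), $p(u^{-1}w)=p_{uo}(w)\ge c\,p(w)$ for $u$ in a fixed compact neighborhood of the identity. Since $p$ is integrable, it follows that $p(w)\to0$ as $w\to\infty$. A real polynomial that tends to infinity grows at least like a positive power of $|\boldsymbol t|$ [9, App. A.2]. So the integrand in (13) is at most $Cp(w(\boldsymbol t)^{\pm1})^{5/8}$, which is integrable by Result 6. □

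## 3 Plane Wave Features on Symmetric Spaces

### 3.1 Importance Sampling

For a positive probability density $\pi$ on $B$, consider

$$k_L(x,y)=\frac1L\sum_{j=1}^L\frac{e_{\lambda_j,b_j}(x)\overline{e_{\lambda_j,b_j}(y)}}{\pi(b_j)},\qquad(\lambda_j,b_j)\overset{i.i.d.}{\sim}\mu_k\otimes\pi(b)\,\mathrm db. \tag{14}$$

**Theorem 9.** *The estimator (14) is unbiased.*

1. *Let $U$ be compact and nonempty, and let $\pi(b)=\max_{x\in U}P(x,b)/S(U)$. Then the variance is at most $S(U)/L$ on $U\times U$.*
2. *Let $\pi(b)=\frac1n\sum_{i=1}^nP(x_i,b)$. Then the variance is at most $e^{2|\rho|R}n/L$ at all pairs of points within distance $R$ of $\{x_1,\dots,x_n\}$.*

*Proof.* Unbiasedness follows from (2). Since $P(y,\cdot)$ is a probability density, the second moment of one term is

$$\int_B\frac{P(x,b)P(y,b)}{\pi(b)}\,\mathrm db\le\max_b\frac{P(x,b)}{\pi(b)}.$$

This is at most $S(U)$ in the first case. By (7) it is at most $e^{2|\rho|R}n$ in the second. □

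If $U$ is $H$-invariant, the first density is constant and (14) is uniform sampling. In that case (10) gives

$$S(U)=\max\{e^{2\rho(Z)}:\ Z\in\overline{\mathfrak a_+},\ e^Zo\in U\}. \tag{15}$$

For the ball of radius $R$ this equals $e^{2|\rho|R}$.

For other sets uniform sampling can be much worse. At $x=he^Zo$ with $Z\in\overline{\mathfrak a_+}$ it satisfies

$$L\operatorname{Var}k_L(x,x)+1=\int_BP(x,b)^2\,\mathrm db=\int_{\bar N}\frac{p_{e^Zo}^2}{p}\,\mathrm du\ge e^{2\rho(Z)}\int_{\bar N}p^2\,\mathrm du. \tag{16}$$

On a geodesic segment of length $R$, the maximum of this quantity grows exponentially in $R$, wherever the origin is placed. Theorem 9 gives variance $O(R/L)$ on the same segment.

### 3.2 The Lower Bound

**Theorem 10.** *There are $c,\varepsilon_0>0$, depending only on $X$ and $k$, with the following property. Let $U$ be a domain and let $k_L$ be an $L$-wave approximation such that*

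$$\mathbb E\,k_L(x,x)\le M\ \text{ for all }x\in X,\qquad|\mathbb E\,k_L-k|\le\varepsilon_0\ \text{ on }U\times U. \tag{17}$$

*Then*

$$\sup_{x\in U}\mathbb E\,k_L(x,x)^2\ge\frac{c\,S(U)}{ML}. \tag{18}$$

*In particular, every unbiased $L$-wave approximation has $\sup_{x\in U}\operatorname{Var}k_L(x,x)\ge cS(U)/L-1$.*

Together with Theorem 9 this gives (5). The proof uses three lemmas. The first controls the coefficients: waves may cancel on $U$, but they separate near the boundary, where the first condition in (17) bounds them.

**Lemma 11.** *Suppose that $\mathbb E\,k_L(x,x)\le M$ for all $x\in X$. Merge identical waves in (3), setting the redundant rows and columns of $\mathbf W$ to zero. Then there is a function $s\ge0$ on $B$ with $\|s\|_2^2\le ML$ such that*

$$\mathbb E\sum_j\sqrt{W_{jj}}\,\psi(b_j)=\int_B\psi\,s\,\mathrm db\qquad\text{for all }\psi\in C(B). \tag{19}$$

*Proof.* Let $\psi\ge0$ be continuous, and put

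$$J(Z)=\int_H\psi(hb_0)\,k_L(he^Zo,he^Zo)\,\mathrm dh.$$

Then $J(Z)\ge0$ and $\mathbb E\,J(Z)\le M\int\psi\,\mathrm db$. Fix a realization of $k_L$, and let $Z$ vary so that $\alpha(Z)\to\infty$ for all $\alpha\in\Sigma^+$.

For $u\in\bar N$, the element $u'=e^Zue^{-Z}$ tends to the identity. Thus $e^Zub_0\to b_0$, and by Result 5

$$A(e^Zo,e^Zub_0)-Z=A(u^{-1})-A(u'^{-1})\longrightarrow A(u^{-1}). \tag{20}$$

The function $h\mapsto P(he^Zo,b_j)=P(e^Zo,h^{-1}b_j)$ is a probability density on $H$. Under it, $h^{-1}b_j$ is distributed as $e^Zb$ with $b$ uniform. Hence $hb_0\to b_j$ in probability. The $(j,l)$ term of $J(Z)$ therefore behaves as follows.

- If $j=l$, it tends to $W_{jj}\psi(b_j)$.
- If $b_j\ne b_l$, it tends to zero by the Cauchy–Schwarz inequality, since the two densities concentrate on disjoint sets.
- If $b_j=b_l$ and $\lambda_j\ne\lambda_l$, then by (20) it equals $c_{jl}e^{i(\lambda_j-\lambda_l)(Z)}+o(1)$ for a constant $c_{jl}$.

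Take $Z=TZ'$ and average over $Z'$ in a closed ball inside the open positive chamber. As $T\to\infty$, the terms of the third kind vanish by the Riemann–Lebesgue lemma. Fatou's lemma now gives

$$\mathbb E\sum_jW_{jj}\,\psi(b_j)\le M\int_B\psi\,\mathrm db. \tag{21}$$

For arbitrary $\psi\in C(B)$, apply the Cauchy–Schwarz inequality and then (21) to $|\psi|^2$. The left side of (19) is at most $\sqrt{ML}\,\|\psi\|_2$ in absolute value. The Riesz representation theorem provides $s$. □

The $\bar N$-integral of $p^{1/2}$ is at the threshold of convergence, so testing $k_L$ at single points would lose logarithmic factors. The second lemma supplies a test function whose pairing with a plane wave has extra decay on $\bar N$, for all frequencies at once.

**Lemma 12.** *There is a smooth function $\phi$, supported in the unit ball around $o$, with $\|\phi\|_1=1$, such that $\tilde\phi(\lambda,b)=\int_X\phi\,e_{\lambda,b}\,\mathrm dx$ satisfies*

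$$|\tilde\phi(\lambda,b)|\le C\,p(b)^2\qquad\text{for all }\lambda\in\mathfrak a^*,\ b\in B. \tag{22}$$

*Moreover, $\int_B|\tilde\phi(\lambda,b)|^2\,\mathrm db>0$ for almost every $\lambda$.*

*Proof.* We count dimensions. Let $\mathcal E_j$ be the space of functions on $B$ whose lift to $H$ is a polynomial of degree at most $j$ in the entries of $\operatorname{Ad}h$. These are matrix coefficients of $(\mathbb R\oplus\mathfrak g)^{\otimes j}$, on which the Casimir operator of $H$ has norm $O(j^2)$. So $\mathcal E_j$ lies in the span of the Laplace eigenfunctions on $B$ with eigenvalue $O(j^2)$. Weyl's law gives $\dim\mathcal E_j=O(j^m)$.

Let $\mathcal R_j$ be the space of polynomials in $\lambda$ of degree at most $j$ with coefficients in $\mathcal E_j$. Then $\dim\mathcal R_j=O(j^{r+m})$. By (9), multiplication by $p^2$ maps $\mathcal R_{i-2m}$ injectively into $\mathcal R_i$. For $i=j+2m,\ j+4m,\dots,\ j+2jm$, the codimensions of these images sum to $O(j^{r+m})$. Choose an $i$ for which the codimension is $O(j^{r+m-1})$.

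Let $D$ be a distribution of order at most $j$ supported at $o$. In normal coordinates at $o$ we have

$$e_{\lambda,hb_0}(e^Yo)=e_{\lambda,b_0}(e^{\operatorname{Ad}(h^{-1})Y}o).$$

Taylor expansion in $Y$ shows that $(\lambda,b)\mapsto De_{\lambda,b}$ belongs to $\mathcal R_j\subset\mathcal R_i$. Such distributions form a space of dimension $\binom{j+r+m}{r+m}$, which exceeds the chosen codimension when $j$ is large. Hence there is $D\ne0$ with

$$De_{\lambda,b}=p(b)^2\,F(\lambda,b),\qquad F\in\mathcal R_{i-2m}.$$

By Result 5, $F$ is not identically zero.

Let $\chi(x,y)\ge0$ be a nonzero smooth kernel that depends only on the distance and vanishes when it exceeds $1$. Let $\hat\chi(\lambda)$ be its eigenvalue on $e_{\lambda,b}$. Put $\phi(y)=D\chi(\cdot,y)$. Then $\tilde\phi=\hat\chi\,p^2F$, and the rapid decay of $\hat\chi$ gives (22). Since $\hat\chi$ is entire and $\hat\chi(0)>0$, the function $\int_B|\tilde\phi|^2\,\mathrm db$ is real analytic and not identically zero. So it is positive almost everywhere. It remains to normalize $\phi$. □

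The third lemma turns a lower bound on local averages into a bound on $S$.

**Lemma 13.** *Let $E\subset X$ be compact and nonempty, and let $0\le f\in L^2(\bar N)$. If $\langle v_x,f\rangle\ge\tau>0$ for all $x\in E$, then $S(E)\le C\tau^{-2}\|f\|_2^2$.*

*Proof.* Fix a compact set $Q\subset\bar N$ of measure one. Given $x\in E$, choose $Z\in\Lambda$ nearest to $Z_x$. Put $\delta=e^{2\rho(Z)}$ and $Q_x=u_xe^ZQe^{-Z}$, so that $Q_x$ has measure $1/\delta$.

For $u\in Q_x$, the point $y(u)=ue^Zo$ lies within a bounded distance of $x$. Therefore

$$c\tau\le\langle v_{y(u)},f\rangle=\delta^{-1/2}\int_{\bar N}f(u\,e^Zwe^{-Z})\,p(w)^{3/4}\,\mathrm dw\le\delta^{-1/2}\mathcal M_+f(u).$$

Thus the function $F=(\mathcal M_+f)^{3/2}$ is at least $c\tau^{3/2}\delta^{3/4}$ on $Q_x$.

Now take any $u_0\in\bar N$. In the integral defining $\mathcal M_-F(u_0)$, use the same $Z$ and substitute $u=u_0e^Zwe^{-Z}$. Then $\mathrm dw=\delta\,\mathrm du$ and $p(w^{-1})=p_{y(u)}(u_0)/\delta$. Keeping only $u\in Q_x$, we get

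$$\mathcal M_-F(u_0)\ge\delta\int_{Q_x}F(u)\Big(\frac{p_{y(u)}(u_0)}{\delta}\Big)^{3/4}\mathrm du\ge c\,\tau^{3/2}p_x(u_0)^{3/4}.$$

The left side does not depend on $x$. Maximize over $x\in E$, raise to the power $4/3$ and integrate. Applying Lemma 8 with $q=4/3$ and then with $q=2$ gives

$$\tau^2S(E)\le C\int(\mathcal M_-F)^{4/3}\le C\int F^{4/3}=C\int(\mathcal M_+f)^2\le C\|f\|_2^2.\qquad\square$$

*Proof of Theorem 10.* In this proof constants may depend on $k$. Let $V$ be the supremum in (18), which we may assume is finite. Take $\phi$ from Lemma 12. Since $\mu_k$ has a density,

$$\gamma=\iint\phi(y)\overline{\phi(y')}\,k(y,y')\,\mathrm dy\,\mathrm dy'=\iint|\tilde\phi|^2\,\mathrm db\,\mathrm d\mu_k>0.$$

Put $\varepsilon_0=\gamma/2$. Let $E$ be the set of centers of closed unit balls contained in $U$. It is compact, and $S(U)\le e^{2|\rho|}S(E)$. For $x\in E$ define the non-negative random variable

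$$Y_x=\iint\phi(y)\overline{\phi(y')}\,k_L(g_xy,g_xy')\,\mathrm dy\,\mathrm dy'.$$

Stationarity of $k$ and (17) give $\mathbb E\,Y_x\ge\gamma/2$. Since $|k_L(y,y')|^2\le k_L(y,y)k_L(y',y')$ and $\|\phi\|_1=1$, we also have $\mathbb E\,Y_x^2\le V$. For any $Y\ge0$, Hölder's inequality gives

$$(\mathbb E\,Y)^3\le(\mathbb E\sqrt Y)^2\;\mathbb E\,Y^2. \tag{23}$$

Hence $\mathbb E\sqrt{Y_x}\ge cV^{-1/2}$.

On the other hand, $|W_{jl}|\le\sqrt{W_{jj}W_{ll}}$. By (6) and (22),

$$\sqrt{Y_x}\le C\sum_j\sqrt{W_{jj}}\;P(x,b_j)^{1/2}\,p(g_x^{-1}b_j)^2.$$

Take $s$ from Lemma 11 and put $f=s\,p^{1/2}$ on $\bar N$, so that $\|f\|_{L^2(\bar N)}^2\le ML$. Using (19) and $p\le1$, we obtain

$$cV^{-1/2}\le\mathbb E\sqrt{Y_x}\le C\int_{\bar N}\delta_x^{1/2}\,p(g_x^{-1}\cdot u)^{5/2}f(u)\,\mathrm du\le C\langle v_x,f\rangle.$$

Lemma 13 now gives $S(E)\le CVML$, which proves (18). For an unbiased approximation, take $M=1$ and subtract $(\mathbb E\,k_L(x,x))^2=1$. □

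**Remark 14.** *For an $H$-invariant domain, the first condition in (17) may be replaced by $\mathbb E\operatorname{tr}\mathbf W\le M$.* Indeed, rotate all $b_j$ by one independent uniform element of $H$. This increases neither the maximal bias nor $V$, and (21) then holds directly. For diagonal $\mathbf W$ we have $\operatorname{tr}\mathbf W=k_L(o,o)$. So a deterministic quadrature of (2) with positive weights also needs $ce^{2|\rho|R}$ nodes to reach error $\varepsilon_0$ on a ball of radius $R\ge1$. We do not know whether Theorem 10 holds with neither condition.

### 3.3 Comparison with the Volume

**Theorem 15.** *Every domain $U$ satisfies*

$$c\,\frac{\operatorname{vol}U}{\log^{r-1}(2+\operatorname{vol}U)}\le S(U)\le C\operatorname{vol}U. \tag{24}$$

*Each bound is attained, up to a constant factor, by domains of arbitrarily large volume.*

In rank one, therefore, the number of waves needed is proportional to the volume, whatever the shape of the domain.

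*Proof.* For the upper bound, choose a maximal $2$-separated set $x_1,\dots,x_n$ among the centers of unit balls contained in $U$. Then $n\le C\operatorname{vol}U$, and every point of $U$ lies within distance $3$ of some $x_i$. By (7), $S(U)\le e^{6|\rho|}n$.

For the lower bound, note that $\int v_xp_x^{1/2}\,\mathrm du=\int p^{5/4}\,\mathrm du$ does not depend on $x$. Integrating over $U$ and applying the Cauchy–Schwarz inequality gives

$$c\,(\operatorname{vol}U)^2\le S(U)\,\Big\|\int_Uv_x\,\mathrm dx\Big\|_2^2=S(U)\iint_{U\times U}\langle v_x,v_y\rangle\,\mathrm dx\,\mathrm dy. \tag{25}$$

Fix $T\ge1$. Since $v_x\le p_x^{1/2}$, we have $\langle v_x,v_y\rangle\le\Xi(x,y)$. By (8), the pairs with $|Z_x-Z_y|>T$ contribute at most $Ce^{-cT}(\operatorname{vol}U)^2$ to the double integral.

For the remaining pairs we integrate over whole $\bar N$-orbits. Put $C_0=\int p^{3/4}\,\mathrm du$. Changes of variables give

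$$\int_{\bar N}v_x(u)\,\mathrm du=C_0e^{-\rho(Z_x)},\qquad\int_{\bar N}v_{we^Zo}(u)\,e^{2\rho(Z)}\,\mathrm dw=C_0e^{\rho(Z)}.$$

Consequently

$$\int_{\bar N}\langle v_x,v_{we^Zo}\rangle\,e^{2\rho(Z)}\,\mathrm dw=C_0^2\,e^{\rho(Z-Z_x)}.$$

By symmetry, at the cost of a factor of $2$, we may restrict to pairs with $\rho(Z_y)\le\rho(Z_x)$. The remaining pairs thus contribute at most

$$C\operatorname{vol}U\int_{|Z|\le T,\ \rho(Z)\le0}e^{\rho(Z)}\,\mathrm dZ\le CT^{r-1}\operatorname{vol}U.$$

Taking $T=C\log(2+\operatorname{vol}U)$ in (25) proves the lower bound.

To see that it is attained, let $U_T$ be the closed unit neighborhood of

$$\{he^Zo:\ h\in H,\ Z\in\overline{\mathfrak a_+},\ 2\rho(Z)\le T\}. \tag{26}$$

By (15) and (7), $S(U_T)\le e^{2|\rho|+T}$. Integrate in polar coordinates over those $Z$ with $T-1\le2\rho(Z)\le T$ and $\alpha(Z)\ge1$ for all $\alpha\in\Sigma^+$. This gives $\operatorname{vol}U_T\ge cT^{r-1}e^T$ for large $T$.

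For the other end, take $n$ unit balls with centers $x_i$. The inequality $\max_ia_i\ge\sum_ia_i-\sum_{i<j}\sqrt{a_ia_j}$ for $a_i\ge0$ gives $S(U)\ge n-\sum_{i<j}\Xi(x_i,x_j)$. By (8) this exceeds $n/2$ when the centers are far enough apart. □

**Corollary 16.** *Suppose an unbiased $L$-wave approximation has $\operatorname{Var}k_L(x,x)\le1$ on a domain $U$. Then*

$$\operatorname{vol}U\le CL\log^{r-1}(2L),$$

*where $C$ depends only on $X$ and $k$. For large $L$, uniform sampling attains this order.*

*Proof.* Theorem 10 gives $S(U)\le CL$, and (24) gives the bound. Conversely, take $T=\log L-2|\rho|$. By Theorem 9, uniform sampling has variance at most $1$ on the $H$-invariant domain $U_T$. □

Thus the estimator of [3] already serves a region of the largest possible order of volume. Importance sampling changes the shape of that region to fit the inputs.

### 3.4 Finite Data Sets

One may care only about the data points and not about the balls around them. A lower bound persists, with a larger power of the logarithm and with constants independent of the kernel. Put $\nu=r+2|\Sigma^+|$.

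**Theorem 17.** *Let $x_1,\dots,x_n\in X$, $n\ge2$, have mutual distances at least $1$. Let $k_L$ be an $L$-wave approximation with $\mathbb E\,k_L(x,x)=1$ for all $x\in X$. Then*

$$\frac1n\sum_{i=1}^n\mathbb E\sqrt{k_L(x_i,x_i)}\le C\sqrt{\frac{L\log^\nu n}{n}},\qquad\max_i\operatorname{Var}k_L(x_i,x_i)\ge\frac{c\,n}{L\log^\nu n}-1. \tag{27}$$

*Proof.* We have $\sqrt{k_L(x,x)}\le\sum_j\sqrt{W_{jj}P(x,b_j)}$. Lemma 11 and the Cauchy–Schwarz inequality give

$$\Big(\sum_i\mathbb E\sqrt{k_L(x_i,x_i)}\Big)^2\le L\sum_{i,j}\Xi(x_i,x_j).$$

Let $E$ be the union of the balls of radius $1/2$ around the points. By (7), the last sum is at most $C\iint_{E\times E}\Xi$.

We bound this integral by Herz's argument [8]. For $T\ge1$, the kernel $\Xi(x,y)\mathbf 1_{\operatorname{dist}(x,y)\le T}$ is symmetric and non-negative. It has the positive eigenfunction $e_{0,b}$, with eigenvalue

$$\int_{\operatorname{dist}(o,y)\le T}\Xi(o,y)^2\,\mathrm dy\le CT^\nu,$$

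where we used (8) and polar coordinates. By Schur's test, the same number bounds its norm on $L^2(X)$. Hence

$$\iint_{E\times E}\Xi\le CnT^\nu+Cn^2e^{-cT}.$$

Taking $T=C\log n$ proves the first inequality. For the second, apply (23) at a point where $\mathbb E\sqrt{k_L(x_i,x_i)}$ is smallest. □

The first inequality describes how the approximation fails. When $L$ is much smaller than $n/\log^\nu n$, with high probability the approximate prior has nearly zero variance at most of the data points. By Theorem 9, variance $n/L$ is attainable, so the second inequality is tight up to logarithmic factors in this range.

## 4 Application to the Space of Symmetric Positive Definite Matrices

Fix $d\ge2$. Let $\mathcal{SP}_d=\mathrm{SL}_d(\mathbb R)/\mathrm{SO}_d(\mathbb R)$ be the space of positive definite matrices of determinant one. Here $r=d-1$ and $\nu=d^2-1$, and all constants may depend on $d$.

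A boundary point is represented by an orthogonal matrix $\mathbf H$. Write $\Delta_i$ for the lower right $i\times i$ minor. The Iwasawa decomposition gives

$$P(\mathbf Y,\mathbf H)=\prod_{i=1}^{d-1}\Delta_i(\mathbf H^\top\mathbf Y\mathbf H)^{-1}. \tag{28}$$

The second density in Theorem 9 is easy to sample. Given matrices $\mathbf Y_i=\mathbf U_i\mathbf U_i^\top$, choose $i$ uniformly and draw a matrix $\mathbf X$ with independent standard normal entries. Let $\mathbf H$ be the orthogonal factor in the QR decomposition of $\mathbf U_i\mathbf X$. By Result 5, the corresponding boundary point has density $\frac1n\sum_iP(\mathbf Y_i,\cdot)$, which (28) evaluates.

Choose the $\mathbf Y_i$ as in the proof of Theorem 15. Then, for a fixed accuracy on any domain $U$, this sampler uses at most $C\log^{d-2}(2+\operatorname{vol}U)$ times the number of waves that any unbiased approximation needs. Here $C$ also depends on the kernel and the accuracy.

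Two examples show both sides of the results. If $\mathbf Y$ has eigenvalues $y_1\ge\dots\ge y_d$, then $e^{2\rho(Z)}=\prod_{i<j}(y_i/y_j)^{1/2}$.

First, let $U$ consist of all matrices with condition number at most $\varkappa\ge2$. By (15),

$$S(U)=\varkappa^{\lfloor d^2/4\rfloor/2}. \tag{29}$$

By (5), every unbiased approximation needs this order of waves for a fixed accuracy on the unit neighborhood of $U$. Uniform sampling attains it, so here the method of [3] can be improved by at most a constant factor.

Second, keep only the diagonal matrices in $U$. By (16), uniform sampling still needs the order of waves given in (29) for large $\varkappa$. But this set is covered by $O(\log^{d-1}\varkappa)$ unit balls. By Theorem 9, the sampler above needs only $O(\log^{d-1}\varkappa)$ waves.

## References

[1] J.-Ph. Anker. La forme exacte de l'estimation fondamentale de Harish-Chandra. *C. R. Acad. Sci. Paris Sér. I*, 305, 1987.

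[2] H. Avron, M. Kapralov, C. Musco, C. Musco, A. Velingker, and A. Zandieh. Random Fourier Features for Kernel Ridge Regression: Approximation Bounds and Statistical Guarantees. In *International Conference on Machine Learning*, 2017.

[3] I. Azangulov. *Algorithms for Gaussian Processes on Some Geometric Structures*. Master's thesis, St Petersburg State University, 2022.

[4] I. Azangulov, A. Smolensky, A. Terenin, and V. Borovitskiy. Stationary Kernels and Gaussian Processes on Lie Groups and their Homogeneous Spaces II: non-compact symmetric spaces. *Journal of Machine Learning Research*, 25, 2024. arXiv:2301.13088.

[5] F. Bach. On the Equivalence between Kernel Quadrature Rules and Random Feature Expansions. *Journal of Machine Learning Research*, 18, 2017.

[6] S. Helgason. *Groups and Geometric Analysis*. Academic Press, 1984.

[7] S. Helgason. *Geometric Analysis on Symmetric Spaces*. American Mathematical Society, 2nd edition, 2008.

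[8] C. Herz. Sur le phénomène de Kunze–Stein. *C. R. Acad. Sci. Paris Sér. A*, 271, 1970.

[9] L. Hörmander. *The Analysis of Linear Partial Differential Operators II*. Springer, 1983.

[10] A. D. Ionescu. An endpoint estimate for the Kunze–Stein phenomenon and related maximal operators. *Annals of Mathematics*, 152, 2000.

[11] M. Langberg and L. J. Schulman. Universal ε-approximators for integrals. In *ACM–SIAM Symposium on Discrete Algorithms*, 2010.

[12] C. Muscalu. Calderón commutators and the Cauchy integral on Lipschitz curves revisited I. *Revista Matemática Iberoamericana*, 30, 2014.

[13] A. Parashar, D. Long, D. Saha, and K. Choromanski. Manifold Random Features. arXiv:2602.03797, 2026.

[14] A. Rahimi and B. Recht. Random Features for Large-Scale Kernel Machines. In *Advances in Neural Information Processing Systems*, 2007.

[15] Yu. M. Shtarkov. Universal sequential coding of single messages. *Problems of Information Transmission*, 23, 1987.

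[16] P. Sjögren. Characterizations of Poisson integrals on symmetric spaces. *Mathematica Scandinavica*, 49, 1981.

[17] P. Sjögren. Admissible convergence of Poisson integrals in symmetric spaces. *Annals of Mathematics*, 124, 1986.

[18] E. M. Stein. *Harmonic Analysis*. Princeton University Press, 1993.

[19] P. Wojtaszczyk. Greedy algorithm for general biorthogonal systems. *Journal of Approximation Theory*, 107, 2000.

[20] T. Yu and C. De Sa. Random Laplacian Features for Learning with Hyperbolic Space. In *International Conference on Learning Representations*, 2023.
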